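# Which Latent Causes Are Certain: a Complete Test of Observational Equivalence for Ancestral Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms such as FCI and MBCS* describe a causal structure with hidden variables up to its conditional independences. Structures with the same independences can still generate different sets of distributions. When they generate the same set, they are called observationally equivalent. We characterize observational equivalence, for any number of variables, among *ancestral* structures: those in which no hidden variable directly affects both a variable and one of its observed ancestors. Observed variables range over all finite domains, hidden variables and mechanisms are unrestricted, and there is no selection bias. A single rule reduces each structure to a normal form in polynomial time. Two normal forms are equivalent if and only if they have the same adjacencies, the same unshielded colliders, the same hidden causes, and the same parents at every confounded variable. The result also determines exactly when an ancestral structure can be replaced, without loss, by an ancestral structure whose hidden causes have two effects each.

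**Keywords:** Graphical Models, Latent Variables, Observational Equivalence.

## 1 Introduction: Task Definition & Related Work

A search for latent causes needs to know which structures observation can tell apart. The usual answer relies on conditional independence. Every latent structure has a *projection* with the same independences, in which each hidden variable has exactly two effects (Verma, 1993; Pearl, 2000). Projections are represented by maximal ancestral graphs (MAGs; Richardson and Spirtes, 2002), and a partial ancestral graph (PAG) represents all MAGs with the same independences. This equivalence is well understood (Zhang and Spirtes, 2005; Ali et al., 2009).

Pellet and Elisseeff (2008), who learn PAGs from Markov blankets, point out two losses in this description. Projection forgets that several pairwise causes may be one variable, and one PAG may cover structures both with and without hidden causes. Some of this information is present in the distribution. For instance, three pairwise causes cannot imitate one cause of three variables (Fritz, 2012; Steudel and Ay, 2015). Our task is to determine exactly what remains ambiguous when all constraints on the distribution are used.

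Without hidden variables, Verma and Pearl (1990) solved this problem. With hidden variables, Henson et al. (2014) and Evans (2016) gave rules that preserve the set of distributions. Ansanelli et al. (2025) strengthened these rules and obtained a complete classification for three observed variables and a partial one for four. Structures with no arcs between observed variables are separated by perfect correlations. Evans (2023) showed that a structure is equivalent to one without hidden variables exactly when it imposes no nontrivial inequality. There are also general methods for testing one distribution against one structure (Navascués and Wolfe, 2020; Fraser, 2020), but equivalence concerns all distributions on all domains.

We solve the problem for ancestral structures. Every MAG without undirected edges defines such a structure, so the class realizes every independence model that hidden confounding can produce. To the best of our knowledge, no complete characterization was known for a class with this property. Our reduction rule combines ideas from the rules just cited. The contribution is the proof that it is complete, up to the arc reversals familiar from fully observed models.

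Section 2 defines the objects. Section 3 gives the normal form and the main theorem, and Section 4 explains why the normal form is complete. Section 5 draws the consequences for projections, and Section 6 concludes. The longer proofs are in the supplemental material after the references.

**Notation**  Capital letters denote variables, boldface capitals denote sets, and $\pi$ denotes a directed path, possibly of length zero, or its set of nodes. The parents of $X$ form $\mathbf{Pa}(X)$. Ancestors and descendants are always proper, whereas $\mathbf{De}(\mathbf A)$ consists of $\mathbf A$ together with its descendants. Entropy $H$ and mutual information $I$ are measured in bits.

## 2 Latent Structures & Observational Equivalence

**Definition 2.1 (Latent structure)** *A latent structure $\mathcal G$ is a directed acyclic graph (DAG) over the observed variables $\mathbf V$, together with a family of nonempty sets called* facets. *The facets cover $\mathbf V$, and none contains another. A* face *is a subset of a facet.*

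Each facet stands for a parentless hidden variable whose children are its members. A facet with at least two members is a *hidden cause*, and a singleton facet is private noise. We write $\mathbf L_X$ for the hidden variables whose facets contain $X$, and $\mathbf L_{-X}$ for the others. Evans (2016) shows that this form loses no generality.

Distinct members of a face are *spouses*, written $X\leftrightarrow Y$. Two variables are *adjacent* if they are spouses or are joined by an arc. A *district* is a connected component of the bidirected edges. An *unshielded collider* is a path of two edges, with nonadjacent ends, in which both edges have an arrowhead at the middle node.

**Definition 2.2 (Observational equivalence)** *The model $\mathcal M(\mathcal G)$ consists of all distributions, on all finite domains, obtained by drawing the hidden variables independently and setting $X=f_X(\mathbf{Pa}(X),\mathbf L_X)$ for measurable functions $f_X$. Two structures are* equivalent *if their models are equal.*

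A variable can sometimes recompute a variable that is not its parent, because it sees all of that variable's inputs (Henson et al., 2014).

**Definition 2.3 (Known set)** *$\mathbf{Kn}(Y)$ is the smallest set that contains $\mathbf{Pa}(Y)$ and contains every $X\ne Y$ with $\mathbf L_X\subseteq\mathbf L_Y$ and $\mathbf{Pa}(X)\subseteq\mathbf{Kn}(Y)$. We write $X\sqsubseteq Y$ if $X=Y$ or $X\in\mathbf{Kn}(Y)\setminus\mathbf{Pa}(Y)$.*

**Definition 2.4 (Ancestral structure)** *A structure is* ancestral *if no variable is an ancestor of one of its spouses. It is* nearly ancestral *if no arc joins two spouses, and $X\sqsubseteq Y$ whenever $X$ is both a spouse and an ancestor of $Y$. In a nearly ancestral structure, an edge $X\leftrightarrow Y$ is* firm *if neither $X\sqsubseteq Y$ nor $Y\sqsubseteq X$.*

Every ancestral structure is nearly ancestral. We work with the larger class because our reduction preserves it. Neither end of a firm edge is an ancestor of the other.

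**Property 2.5** *In a nearly ancestral structure:*

*(i) $\sqsubseteq$ is transitive;*

*(ii) if $X\sqsubseteq Y$, every face containing $X$ remains a face when $Y$ is added;*

*(iii) $\mathbf{Kn}(Y)$ and $\mathbf{De}(Y)$ are disjoint;*

*(iv) if $X\notin\mathbf{Kn}(Y)\cup\mathbf{De}(Y)$, some directed path avoiding both sets ends at $X$ and starts in a facet that does not contain $Y$.*

*(Proof in supplemental material.)*

We say that a variable *appends* a value when it adds that value to its output as a new coordinate. Every model is closed under the following operations, since the other mechanisms can ignore the new coordinates.

- **(A1)** The members of a face append functions of their own values and of a fresh, shared, finite random variable.
- **(A2)** A variable $Y$ appends a function of $(X,Y)$, where $X\in\mathbf{Kn}(Y)$.

Operations from two equivalent structures may be mixed freely. The next lemma is the standard perfect-correlation test. Call a nonempty set $\mathbf S$ *rooted* if its members with no parent in $\mathbf S$ form a face.

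**Lemma 2.6** *The distribution in which all members of $\mathbf S$ equal one fair bit, and all other variables are constant, belongs to $\mathcal M(\mathcal G)$ if and only if $\mathbf S$ is rooted. (Proof in supplemental material.)*

Applied to pairs and to unshielded triples, the lemma shows that equivalent nearly ancestral structures have the same adjacencies and unshielded colliders.

## 3 Deciding Equivalence with a Normal Form

**Definition 3.1 (Peeling)** *Let $\mathcal G$ be nearly ancestral. A set $\mathbf C$ is* peelable *if it is connected by bidirected edges, some bidirected edge leaves it, and $X\sqsubseteq Y$ for every edge $X\leftrightarrow Y$ with $X\in\mathbf C$ and $Y\notin\mathbf C$. Let $\mathbf D$ be the set of these outer ends $Y$.* Peeling *$\mathbf C$ adds all arcs from $\mathbf C$ to $\mathbf D$ and deletes all faces that meet both sets. A nearly ancestral structure with no peelable set is* normal.

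The members of $\mathbf D$ know the values of $\mathbf C$ and of its parents. They can therefore resample the hidden inputs of $\mathbf C$ and do without the originals. This is the idea behind the facet rules of Evans (2016) and Ansanelli et al. (2025).

**Lemma 3.2** *Peeling yields an equivalent, nearly ancestral structure. (Proof in supplemental material.)*

**Lemma 3.3** *A nearly ancestral structure is normal if and only if each district is connected by firm edges. If it is not normal, some connected component of its firm edges, possibly a single node, is peelable. (Proof in supplemental material.)*

---

**Algorithm 1**  $\mathcal G^*=\text{NORMALFORM}(\mathcal G)$

**Input:** a nearly ancestral structure $\mathcal G$
**Output:** an equivalent normal structure

1. Compute the known sets and the components of the firm edges.
2. If some component is peelable, peel it and go to line 1.
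3. Return the current structure.

---

Each peeling increases the number of districts and adds at most one facet. The algorithm thus runs in time polynomial in the number of observed and hidden variables.

**Theorem 3.4 (Main theorem)** *Two nearly ancestral structures over $\mathbf V$, and in particular two ancestral structures, are observationally equivalent if and only if their normal forms have*

*(i) the same adjacencies and unshielded colliders;*

*(ii) the same facets; and*

*(iii) the same parents at every variable that has a spouse.*

*This holds for any choices made by Algorithm 1, and it decides equivalence in polynomial time.*

The conditions are sufficient. Draw each hidden cause as a node, so that the two normal forms become DAGs with the same skeleton. By (ii) and (iii), they agree on every arc that touches a variable with a spouse. All V-structures that involve a hidden node, or whose ends are spouses, therefore agree. The remaining V-structures agree by (i).

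Chickering (1995) proved that DAGs with the same skeleton and V-structures can be transformed into each other by reversing only the arcs on which they differ, one at a time. At the moment an arc $X\to Y$ is reversed, the parents of $Y$ are exactly $X$ and the parents of $X$. Here such arcs join variables with no hidden cause, so each reversal preserves the model by Bayes' rule. Lemma 3.2 completes the argument.

## 4 Completeness of the Normal Form

Necessity is proved in three steps. We first construct distributions that certify the use of a hidden cause. We then recover the districts, and finally the edges.

### 4.1 Step 1: Certifying a Hidden Cause

For $R\notin\mathbf E$, call $(R,\mathbf E)$ *admissible* if the model is closed under the following operation: a fresh finite random variable $T$ is drawn, every member of $\mathbf E$ appends $T$, and $R$ appends an arbitrary function of $(R,T)$. Admissibility depends only on the model.

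**Definition 4.1 (Rung)** *A rung is a tuple $(\mathbf F,R,Y,\mathbf E)$ such that:*

*(i) $\mathbf F$ is a face, $R\in\mathbf F$ is a parent of $Y$, and no other member of $\mathbf F$ is an ancestor of $Y$;*

*(ii) $R\not\sqsubseteq U$ for some $U\in\mathbf F$;*

*(iii) $\mathbf F\setminus\{R\}\subseteq\mathbf E\subseteq\mathbf{De}(\mathbf F)$, and $\mathbf E$ contains no parent of $Y$.*

**Lemma 4.2** *If $(\mathbf F,R,Y,\mathbf E)$ is a rung of a normal structure, then $(R,\mathbf E\cup\{Y\})$ is not admissible. (Proof in supplemental material.)*

This is the central lemma, and its idea is as follows. Let $U$ output a table, and let $R$ output the entries selected by a secret that $U$ cannot predict. Then the table must come from hidden variables that $R$ sees. The child $Y$ sees none of these, so the unselected entries are a new secret, this time from $Y$. The secret of $R$ may in turn come from an earlier table. Normality guarantees that this recursion reaches a secret that can be certified directly.

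The selection gadget is the random access game used by Pawłowski et al. (2009). Using a perfect correlation in place of a free input is an idea of Fritz (2012).

### 4.2 Step 2: Recovering the Districts

**Lemma 4.3** *Let $W\leftrightarrow X$ be a firm edge of a normal structure. In every equivalent latent structure, nearly ancestral or not, $W\notin\mathbf{Kn}(X)$ and $X\notin\mathbf{Kn}(W)$. (Proof in supplemental material.)*

By Lemma 2.6, $W$ and $X$ are adjacent in the other structure. They must therefore be spouses with no arc between them. Two equivalent normal structures thus have the same firm edges and, by Lemma 3.3, the same districts.

### 4.3 Step 3: Recovering the Edges

**Lemma 4.4** *Two equivalent normal structures agree on every edge that touches a variable with a spouse. (Proof in supplemental material.)*

This gives condition (iii) of Theorem 3.4, and shows that the bidirected edges agree. The nonempty faces are exactly the rooted sets of pairwise spouses, so Lemma 2.6 gives condition (ii). Condition (i) was noted in Section 2. This proves the theorem.

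## 5 Consequences for Projections

Call a structure *pairwise* if each hidden cause has exactly two effects. Peeling never creates a face, and all normal forms in an equivalence class have the same facets. This gives the following answers to the questions of Section 1.

**Corollary 5.1** *Let $\mathcal G$ be nearly ancestral, with normal form $\mathcal G^*$.*

*(i) A set of at least two variables has a common hidden parent in every equivalent nearly ancestral structure if and only if it is a face of $\mathcal G^*$.*

*(ii) $\mathcal G$ is equivalent to a pairwise ancestral structure if and only if $\mathcal G^*$ is pairwise.*

*(iii) $\mathcal G$ is equivalent to a DAG without hidden causes if and only if $\mathcal G^*$ has no hidden cause.*

For (ii), it remains to see that a normal pairwise structure is ancestral. In a pairwise structure, $X\sqsubseteq Y$ with $X\neq Y$ makes $Y$ the only spouse of $X$, so $\{X\}$ is peelable. A normal one therefore has no such pair.

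Taking $X$ first in a topological order also simplifies Algorithm 1 for pairwise structures: *replace $X\leftrightarrow Y$ by $X\to Y$ whenever $Y$ is the only spouse of $X$ and $\mathbf{Pa}(X)\subseteq\mathbf{Pa}(Y)$.*

**Example 5.2** Let one hidden cause affect $Y_1,Y_2,Y_3$, and let $X_1\to Y_1$ and $X_2\to Y_2$. Replacing the cause by three pairwise causes changes the model, by Lemma 2.6. A lossless projection nevertheless exists: peeling $\{Y_3\}$ gives $Y_3\to Y_1$, $Y_3\to Y_2$ and $Y_1\leftrightarrow Y_2$. If we add $X_3\to Y_3$ to the original structure, it is already normal, and no pairwise ancestral structure is equivalent to it.

**Example 5.3** For $n\geq4$, take the pairwise structure with edges $W_1\leftrightarrow\dots\leftrightarrow W_n$, arcs $W_i\to W_j$ for $j\ge i+2$, and arcs $Z\to W_j$ for $j\neq2$. Form a second structure by replacing the last bidirected edge with $W_{n-1}\to W_n$.

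The only independence in either structure is $Z\perp\!\!\!\perp W_2$, so they have the same PAG. Both are normal, so they are not equivalent.

However, deleting any one variable makes them equivalent. Deleting $W_{n-1}$ or $W_n$ makes them identical. After deleting $Z$, the whole path can be peeled from left to right. After deleting another $W_i$, the same holds for the part beyond $W_i$. Hence equivalence of all induced substructures of bounded size does not imply equivalence.

## 6 Conclusion

For ancestral structures, observational equivalence has a graphical characterization and a polynomial-time test. Peeling removes the hidden causes that arcs can imitate. The remaining hidden causes, and all edges at their effects, are determined by the model.

Two limits should be kept in mind. First, the theorem compares sets of distributions over all finite domains. It does not say that one given distribution identifies its structure, and our separating distributions may need large domains. Second, we have not characterized equivalence outside the nearly ancestral class. There, Lemma 4.3 still certifies a hidden cause for every firm edge of a normal form, but the full classification remains open.

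# Supplemental Material

## A Proofs for Sections 2 & 3

**Proof of Property 2.5.** (i) Let $X\sqsubseteq Y\sqsubseteq Z$ be distinct, and use induction on $X$ in a topological order. We have $\mathbf L_X\subseteq\mathbf L_Z$, so $X\leftrightarrow Z$. A parent $W$ of $X$ is thus different from $Z$, and either $W\to Y$ or $W\sqsubseteq Y$. In the first case $W\in\mathbf{Kn}(Z)$ because $Y\sqsubseteq Z$. In the second case this follows by induction.

(ii) This restates $\mathbf L_X\subseteq\mathbf L_Y$.

(iii) Clearly $Y\notin\mathbf{Kn}(Y)$. The first descendant of $Y$ to enter $\mathbf{Kn}(Y)$ would need all its parents to have entered before it. One of them lies in $\mathbf{De}(Y)$.

(iv) If every facet containing $X$ contains $Y$, then $X$ has a parent outside $\mathbf{Kn}(Y)$. This parent is also outside $\mathbf{De}(Y)$. Repeat from it. ∎

**Proof of Lemma 2.6.** If $\mathbf S$ is rooted, use (A1) and copy along arcs with (A2). Conversely, a member $X$ with no parent in $\mathbf S$ has constant parents, so the bit is almost surely a function of $\mathbf L_X$. If a variable is almost surely a function of each of several subfamilies of an independent family, it is almost surely a function of their intersection. This intersection is therefore nonempty. ∎

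**Proof of Lemma 3.2.** Let $\mathcal G'$ be the result of peeling. By connectivity and Property 2.5(ii), $X\sqsubseteq Y$ for all $X\in\mathbf C$ and $Y\in\mathbf D$. Every facet that meets $\mathbf C$ thus contains $\mathbf D$ and lies in $\mathbf C\cup\mathbf D$. By Property 2.5(iii), no directed path leads from $\mathbf D$ to $\mathbf C$. So $\mathcal G'$ is acyclic, and by construction no arc joins two of its spouses.

We first show:

$$X\text{ is an ancestor of }Y\text{ in }\mathcal G'\ \text{ and }\ X\in\mathbf{Kn}_{\mathcal G}(Y)\quad\Longrightarrow\quad X\in\mathbf{Kn}_{\mathcal G'}(Y).\tag{1}$$

Use induction on $X$ in a topological order of $\mathcal G'$. We may assume that $X$ is not a parent of $Y$ in $\mathcal G'$. Then $X\sqsubseteq Y$ in $\mathcal G$, and the two remain spouses.

For a face $\mathbf S\ni X$ of $\mathcal G'$, the set $\mathbf S\cup\{Y\}$ is a face of $\mathcal G$. If it meets $\mathbf C$, it lies in $\mathbf C\cup\mathbf D$, with both $\mathbf S$ and $Y$ on the same side as $X$. It is therefore a face of $\mathcal G'$.

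The old parents of $X$ lie in $\mathbf{Kn}_{\mathcal G'}(Y)$ by induction. If $X$ has new parents, then $X\in\mathbf D$. In that case $Y$ lies in a facet meeting $\mathbf C$, so $Y\in\mathbf D$, and $Y$ has the same new parents. This proves (1).

*$\mathcal G'$ is nearly ancestral.* Let $X$ be a spouse and an ancestor of $Y$ in $\mathcal G'$. By (1), it suffices to show $X\sqsubseteq Y$ in $\mathcal G$. This holds if $X$ is an ancestor of $Y$ in $\mathcal G$.

Otherwise, a directed path from $X$ to $Y$ uses exactly one new arc $W\to Z$. Going backwards from $W\sqsubseteq Z$, every node $U$ of the path satisfies $U\sqsubseteq Z$, since none is a parent of $Z$ in $\mathcal G$. So $X\sqsubseteq Z$. If $Z\ne Y$, then $Z$ is a spouse and an ancestor of $Y$ in $\mathcal G$, and hence $Z\sqsubseteq Y$. Transitivity concludes.

*The models are equal.* Every face of $\mathcal G'$ is a face of $\mathcal G$, and every new parent can be recomputed in $\mathcal G$. Hence $\mathcal M(\mathcal G')\subseteq\mathcal M(\mathcal G)$.

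Conversely, take mechanisms for $\mathcal G$, and let $\mathbf L$ be the hidden variables whose facets meet $\mathbf C$. For an assignment $\mathbf v$ of all observed variables, let $A_{\mathbf v}$ be the event that $\mathbf v$ satisfies the equations of $\mathbf C$. This is an event about $\mathbf L$, and it depends on $\mathbf v$ only through $\mathbf C$ and its parents. By (1), every member of $\mathbf D$ can compute these values in $\mathcal G'$.

Let $\mathbf C$ keep using $\mathbf L$. Using fresh randomness on the face $\mathbf D$, let its members draw one common sample from the law of $\mathbf L$ given $A_{\mathbf v}$, and use it in place of $\mathbf L$. The probability of $\mathbf v$ is now $\Pr(A_{\mathbf v})$ times the conditional probability of the remaining equations given $A_{\mathbf v}$. This is its original probability. ∎

**Proof of Lemma 3.3.** If each district is connected by firm edges, every nonempty proper subset of a district is left by a firm edge. So no set is peelable.

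Now suppose that a district has several firm components. If $X\sqsubseteq Y$ and $Y$ is outside the component of $X$, then $X'\sqsubseteq Y$ for every $X'$ in that component. Indeed, a firm neighbor $X'$ of $X$ is a spouse of $Y$, the edge $X'\leftrightarrow Y$ is not firm, and $Y\sqsubseteq X'$ would give $X\sqsubseteq X'$.

In this district, choose a component $\mathbf C$ that minimizes $\max_{X\in\mathbf C}|\{Z:Z\sqsubseteq X\}|$. Suppose an edge $X\leftrightarrow Y$ leaves it with $X\in\mathbf C$ and $X\not\sqsubseteq Y$. Then $Y\sqsubseteq X$, so $Y'\sqsubseteq X$ for every $Y'$ in the component of $Y$.

No such $Y'$ satisfies $X\sqsubseteq Y'$. Otherwise, by transitivity, $Y'$ would have no firm neighbor and would equal $Y$. The component of $Y$ thus has a strictly smaller maximum, a contradiction. Hence $\mathbf C$ is peelable. ∎

## B Proof of Lemma 4.2

### B.1 Two Auxiliary Lemmas

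**Lemma B.1** *In a normal structure, let $X\leftrightarrow Y$, and let $X$ have a spouse in $\mathbf{Pa}(Y)$. Then there is a face $\{R,U,X\}$, possibly with $U=X$, such that $R\to Y$, $U\notin\mathbf{Pa}(Y)$ and $R\not\sqsubseteq U$.*

*Proof.* Suppose not. Let $\mathbf C$ be a bidirected component of the set of spouses of $X$ in $\mathbf{Pa}(Y)$. Taking $U=X$ shows that $R\sqsubseteq X$ for all $R\in\mathbf C$. For any edge $R\leftrightarrow U$ leaving $\mathbf C$, the set $\{R,U,X\}$ is therefore a face. Moreover $U\notin\mathbf{Pa}(Y)$, as otherwise $U\in\mathbf C$. So $R\sqsubseteq U$, and $\mathbf C$ is peelable, a contradiction. ∎

**Lemma B.2** *For each $N$, let $T=(T^0,T^1)$ be two random strings of $N$ bits, let $\sigma$ be a string of $N$ individually fair bits, and let $Z$ be any random variable. Put $B[n]=T^{\sigma[n]}[n]$. If*

$$H(B\mid\sigma,Z),\qquad I(\sigma;Z,T),\qquad \sum_n I(\sigma[n];Z,T)$$

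*are all $o(N)$, then $H(T\mid Z)=o(N)$.*

*Proof.* Write $T[n]=(T^0[n],T^1[n])$ and $Z_n=(Z,T[1],\dots,T[n-1])$. Then

$$H(B[n]\mid\sigma[n],Z_n)\le H(B[n]\mid\sigma,Z_n)+I(T[n];\sigma\mid Z_n).$$

By the chain rule, the right-hand sides sum to at most $H(B\mid\sigma,Z)+I(T;\sigma\mid Z)=o(N)$. So there are guesses $g_n(\sigma[n],Z_n)$ of $B[n]$ whose error probabilities $p_n$ have average $o(1)$.

By Pinsker's inequality, replacing $\sigma[n]$ with an independent fair bit raises the error probability by at most $\delta_n=I(\sigma[n];Z,T)^{1/2}$. The $\delta_n$ also have average $o(1)$. Hence $(g_n(0,Z_n),g_n(1,Z_n))$ differs from $T[n]$ with probability at most $2(p_n+\delta_n)$. Fano's inequality and concavity give $H(T\mid Z)=\sum_nH(T[n]\mid Z_n)=o(N)$. ∎

### B.2 Building a Ladder of Rungs

Fix a normal structure. For a rung $(\mathbf F,R,Y,\mathbf E)$, let $\mathbf M$ consist of the members of $\mathbf F$ with no ancestor in $\mathbf F$. Then $R\in\mathbf M$, $\mathbf{De}(\mathbf M)=\mathbf{De}(\mathbf F)$, and

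$$\text{no member of }\mathbf{De}(\mathbf M)\text{ is an ancestor of a member of }\mathbf M.\tag{2}$$

For each $U'\in\mathbf F$, some $U\in\mathbf M$ satisfies $U\sqsubseteq U'$. By transitivity, $R\not\sqsubseteq U$ for some $U\in\mathbf M$.

An *anchor* of the rung is a triple $(\mathbf S,\pi,U)$ with the following properties:

- $\mathbf S$ is a face, and $\pi$ leads from some $X\in\mathbf S$ to $R$;
- $U\in\mathbf M\setminus\{R\}$, and neither $\mathbf S$ nor $\pi$ contains a parent of $U$;
- $\mathbf S\cup\{U\}$ is not a face.

**Lemma B.3** *A rung with an anchor has an anchor of one of two types:*

*(a) no member of $\mathbf S$ is a descendant of $X$ or of a member of $\mathbf M$;*

*(b) $\mathbf S=\{X,Z\}$, where $Z$ is a descendant of $U$, but is neither a spouse of $U$ nor a descendant of $X$.*

*Proof.* Choose an anchor that minimizes $|\mathbf S|$ and then maximizes $|\mathbf S\cap\mathbf M|$. No $Z\in\mathbf S\setminus\{X\}$ has an ancestor $W\in\mathbf S$. Otherwise $W\sqsubseteq Z$, and $Z$ could be removed by Property 2.5(ii).

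If the anchor is not of type (a), some $Z\in\mathbf S$ is a descendant of some $U'\in\mathbf M$. By (2), $Z\ne X$. Since $Z$ has no ancestor in $\mathbf S$, no node of $\mathbf S\cup\pi$ equals $U'$ or is an ancestor of $U'$. In particular, $U'\ne R$. If $Z$ is not a spouse of $U'$, then $(\{X,Z\},\pi,U')$ is an anchor of type (b).

Otherwise $U'\sqsubseteq Z$. By minimality, $(\mathbf S\setminus\{Z\},\pi,U')$ is not an anchor, so $\mathbf S'=(\mathbf S\setminus\{Z\})\cup\{U'\}$ is a face. The set $\mathbf S'\cup\{U\}$ is not a face, because $Z$ could otherwise be added to it. Thus $(\mathbf S',\pi,U)$ is an anchor of the same size with more members in $\mathbf M$, a contradiction. ∎

**Lemma B.4** *If a rung has no anchor, there is a rung $(\mathbf F',R',U,\mathbf E')$ with $U\in\mathbf M\setminus\{R\}$ and $\mathbf{De}(\mathbf F)\subsetneq\mathbf{De}(\mathbf F')$. Moreover, $\mathbf E'=(\mathbf F'\setminus\{R'\})\cup\pi$ for a path $\pi$ from $\mathbf F'\setminus\{R'\}$ to $R$.*

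*Proof.* Choose $U\in\mathbf M$ with $R\not\sqsubseteq U$. Property 2.5(iv) gives a path $\pi$ from some $X$ to $R$ that avoids $\mathbf{Kn}(U)\cup\mathbf{De}(U)$, and a facet $\mathbf S\ni X$ without $U$. As there is no anchor, $X\leftrightarrow U$ and $\mathbf S$ contains a parent of $U$. Lemma B.1 gives a face $\{R',U',X\}$ with $R'\to U$, $U'\notin\mathbf{Pa}(U)$ and $R'\not\sqsubseteq U'$.

Add to this face, one at a time, the members of $\mathbf M$ outside $\mathbf{De}(\{R',U',X\})$. Each differs from $R$ and has no parent in the current face or on $\pi$. Since there is no anchor, each addition yields a face. Call the result $\mathbf F'$. Then $\mathbf M\subseteq\mathbf{De}(\mathbf F')$, while $R'\notin\mathbf{De}(\mathbf M)$ by (2).

Let $W\in\mathbf F'\setminus\{R'\}$. It is not a parent of $U$, and $(\{X,W\},\pi,U)$ is not an anchor, so $W\leftrightarrow U$. If $W$ were an ancestor of $U$, then $W\sqsubseteq U$. This would make the parent $R'$ a spouse of $U$, which is impossible. All conditions for a rung now hold. ∎

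Starting from the rung of Lemma 4.2, apply Lemma B.4 until a rung has an anchor. The process ends because $\mathbf{De}(\mathbf F)$ grows. Number the rungs $(\mathbf F_j,R_j,U_{j+1},\mathbf E_j)$ for $j=1,\dots,k$, so that rung $k$ is the given one and $U_{k+1}=Y$. Let $(\mathbf S,\pi,U_1)$ be an anchor of rung 1 of type (a) or (b). Then

$$U_j\in\mathbf M_j\setminus\{R_j\}\quad(j\le k),\qquad R_{j+1}\in\mathbf E_j\ \text{ and }\ \mathbf{De}(\mathbf M_{j+1})\subseteq\mathbf{De}(\mathbf M_j)\quad(j<k).$$

### B.3 The Test Distribution

Let $T_0$ be one fair bit, and let $\sigma_0$ repeat it $N$ times. For $j=1,\dots,k$, let $T_j=(T_j^0,T_j^1)$ consist of $2N$ fresh fair bits. Define

$$B_j[n]=T_j^{\sigma_{j-1}[n]}[n],\qquad \sigma_j=T_j^0\oplus T_j^1,\qquad \Gamma_j=(T_{<j},B_j),$$

and let $\Gamma_0$ be constant. The pair $(\Gamma_j,\sigma_j)$ carries the same information as $T_{\le j}$. For $j\geq1$, $\sigma_j$ is uniform and independent of $\Gamma_j$.

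The members of $\mathbf S\cup\pi$ output $T_0$. For $j\ge1$, the members of $\mathbf E_j$ output $T_j$, and $R_j$ outputs $B_j$. Finally, $Y$ outputs $T_k$. A variable with several roles outputs a tuple, and all other variables are constant.

The outputs with indices below $k$ can be generated by (A1) and (A2), since each $R_j$ holds $T_{j-1}$. Suppose that $(R_k,\mathbf E_k\cup\{Y\})$ is admissible. Then the whole distribution lies in the model for every $N$. Fix arbitrary mechanisms that generate it.

For $j\geq 1$, every variable whose output involves $T_j,\dots,T_k$ lies in $\mathbf{De}(\mathbf M_j)$. Together with (2) and the definitions of rungs and anchors, this gives:

$$\text{the parents of members of }\mathbf M_j\text{ output functions of }T_{<j}\qquad(1\le j\le k),\tag{3}$$

$$\text{the parents of }U_{j+1}\text{ output functions of }\Gamma_j\qquad(0\le j\le k).\tag{4}$$

We claim that **$T_0$ is independent of $\mathbf L_{U_1}$.**

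For an anchor of type (a), all parents of members of $\mathbf S$ are constant. As in Lemma 2.6, $T_0$ is then a function of the hidden variables whose facets contain $\mathbf S$. None of these facets contains $U_1$.

For type (b), let $\mathbf A$ be the set of ancestors of $Z$. For $W\in\mathbf A$, the set $\mathbf L_W$ is either contained in $\mathbf L_Z$ or disjoint from it, because the structure is nearly ancestral. The event that $\mathbf A$ takes a given value is thus the intersection of an event about $\mathbf L_Z$ and an event about $\mathbf L_{-Z}$. These two families remain independent given $\mathbf A$. As $Z$ outputs $T_0$, we get $T_0\perp\!\!\!\perp\mathbf L_{-Z}\mid\mathbf A$.

The set $\mathbf A$ avoids $\mathbf S\cup\pi$, which includes $R_1$. Its outputs are therefore functions of $T_1,\dots,T_k$, and so are independent of $T_0$. Hence $T_0$ is independent of $\mathbf L_{-Z}\supseteq\mathbf L_{U_1}$. This proves the claim.

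### B.4 Climbing the Ladder

We prove two statements by induction on $j=0,\dots,k$, reading $\mathbf{De}(\mathbf M_0)$ as $\mathbf V$:

$$I(\mathbf L_W;\mathbf L_{-W}\mid T_{\le j})=o(N)\quad\text{for all }W\in\mathbf{De}(\mathbf M_j),\tag{5}$$

$$I(\sigma_j;\Gamma_j,\mathbf L_{U_{j+1}})=o(N)\quad\text{and}\quad\sum_nI(\sigma_j[n];\Gamma_j,\mathbf L_{U_{j+1}})=o(N).\tag{6}$$

For $j=0$, the left side of (5) is at most $H(T_0)=1$, and both quantities in (6) vanish by the claim.

Let $j\geq1$. Write $R=R_j$, $U=U_j$ and $\mathbf K=\mathbf L_R\cap\mathbf L_U$. By (3), $B_j$ is a function of $(T_{<j},\mathbf L_R)$. By (4), $T_j$ is a function of $(\Gamma_{j-1},\mathbf L_U)$. Therefore

$$H(B_j\mid T_{<j},\mathbf K)=I(B_j;\mathbf L_U\setminus\mathbf L_R\mid T_{<j},\mathbf K)\le I(\mathbf L_R;\mathbf L_{-R}\mid T_{<j})=o(N).$$

Apply Lemma B.2 with $\sigma=\sigma_{j-1}$ and $Z=(\Gamma_{j-1},\mathbf K)$. Its other two hypotheses follow from (6) for $j-1$, because $(Z,T_j)$ is a function of $(\Gamma_{j-1},\mathbf L_U)$. We obtain

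$$H(T_j\mid T_{<j},\mathbf L_X)=o(N)\tag{7}$$

for $X=R$. Every other $X\in\mathbf M_j$ outputs $T_j$, so (7) holds for it by (3).

To prove (5), let $W\in\mathbf{De}(X)$ with $X\in\mathbf M_j$. The set $\mathbf L_X$ lies entirely in one of $\mathbf L_W$ and $\mathbf L_{-W}$. Call that family $\mathbf L'$ and the other $\mathbf L''$. By induction and (7),

$$I(\mathbf L';\mathbf L''\mid T_{\le j})\le I(\mathbf L',T_j;\mathbf L''\mid T_{<j})\le I(\mathbf L';\mathbf L''\mid T_{<j})+H(T_j\mid T_{<j},\mathbf L')=o(N).$$

To prove (6), take $X=R$ and $W=U_{j+1}$. A child of $R$ is not its spouse, so $\mathbf L''=\mathbf L_W$. The same display gives $I(T_j;\mathbf L_W\mid T_{<j})=o(N)$. Since $\sigma_j$ is independent of $\Gamma_j$,

$$I(\sigma_j;\Gamma_j,\mathbf L_W)=I(\sigma_j;\mathbf L_W\mid\Gamma_j)\le I(T_j;\mathbf L_W\mid T_{<j})=o(N).$$

The bits of $\sigma_j$ are independent, so the sum in (6) is at most this quantity. This completes the induction.

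Finally, $Y=U_{k+1}$ outputs $T_k$. By (4), $\sigma_k$ is a function of $(\Gamma_k,\mathbf L_Y)$, so the first quantity in (6) equals $N$ for $j=k$. This is a contradiction for large $N$. ∎

## C Proofs of Lemmas 4.3 & 4.4

**Proof of Lemma 4.3.** By symmetry, it suffices to refute $W\in\mathbf{Kn}(X)$ in the other structure. If it held, $X$ could append any function of $(W,X)$. From here on, all graphical terms refer to the normal structure.

Property 2.5(iv) gives a path $\pi$ to $W$ that avoids $\mathbf{Kn}(X)\cup\mathbf{De}(X)$ and starts in a facet without $X$.

*Case 1: some node $Z$ of $\pi$ lies in a face $\mathbf S$ that contains no parent or child of $X$, and $\mathbf S\cup\{X\}$ is not a face.* Discard the part of $\pi$ before $Z$. A bit shared by $\mathbf S$ can be copied along $\pi$ and then to $X$. By Lemma 2.6, $\mathbf S\cup\pi\cup\{X\}$ is rooted.

The members of this set with no parent in it include $X$, $Z$, and every member of $\mathbf S$ that is not a descendant of $Z$. Each remaining member $Z'$ of $\mathbf S$ satisfies $Z\sqsubseteq Z'$. So $\mathbf S\cup\{X\}$ is a face, a contradiction.

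If Case 1 does not apply, every node of $\pi$ is a spouse of $X$. The first node $Z$ then has a spouse that is a child or a parent of $X$.

*Case 2: $Z$ has a spouse $Y$ with $X\to Y$.* We have $X\not\sqsubseteq Z$. This is firmness if $Z=W$. Otherwise it holds because the next node of $\pi$ is a spouse of $X$ and a child of $Z$. Also, $Z$ is not an ancestor of $Y$, since $Z\sqsubseteq Y$ would give $X\leftrightarrow Y$. Thus $(\{X,Z\},X,Y,\pi)$ is a rung.

But $Z$ and $Y$ can share $T$, the path can copy it, and $X$ can read it from $W$. So $(X,\pi\cup\{Y\})$ is admissible, contrary to Lemma 4.2.

*Case 3: $Z$ has a spouse in $\mathbf{Pa}(X)$.* Lemma B.1 gives a face $\mathbf F=\{R,U,Z\}$ with $R\to X$, $U\notin\mathbf{Pa}(X)$ and $R\not\sqsubseteq U$. As Case 1 does not apply, $U$ is a spouse or a child of $X$. Neither $U$ nor $Z$ is an ancestor of $X$, since that would make $R$ a spouse of $X$. Thus $(\mathbf F,R,X,\pi\cup\{U\})$ is a rung.

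But $\mathbf F$ can share $T$, the path can copy it, and $X$ can copy it from $W$. This again contradicts Lemma 4.2. ∎

**Proof of Lemma 4.4.** Let $\mathcal G_1$ and $\mathcal G_2$ be equivalent and normal. They have the same adjacencies, unshielded colliders, rooted sets, firm edges and districts.

*Triples on a firm edge.* We first show that if $W\leftrightarrow X$ is firm and one structure contains $W\to Y\leftrightarrow X$, then so does the other.

In the first structure, $X$ is not an ancestor of $Y$, since $X\sqsubseteq Y$ would give $W\leftrightarrow Y$. So $(\{W,X\},W,Y,\{X\})$ is a rung, and $(W,\{X,Y\})$ is not admissible. By (A1) and (A2), this excludes the following patterns in the other structure:

- $X\to Y$;
- $Y\to W$;
- $W\leftrightarrow Y\to X$;
- three pairwise spouses, which would form a face because the triple is rooted.

Hence $W\to Y$ there. Firmness excludes $Y\to X$, so $X\leftrightarrow Y$.

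*Edges inside a district.* Let $X\to Y$ in $\mathcal G_2$, with $X$ and $Y$ in one district. Follow a path of firm edges from $X$ to $Y$. Let $Z$ be its first node that is not a parent of $Y$ in $\mathcal G_2$, and let $W$ precede it. Then $Z\neq Y$, and firmness excludes $Y\to Z$ in $\mathcal G_2$.

If $Z\leftrightarrow Y$ in $\mathcal G_2$, the result on triples gives $W\to Y$ in $\mathcal G_1$. If $Z$ and $Y$ are nonadjacent, the same follows because $W$ is a noncollider between them.

Now walk back towards $X$. Let $W'$ precede $W$, where $W\to Y$ in $\mathcal G_1$. The variables $W'$ and $Y$ are adjacent. In $\mathcal G_1$, firmness excludes $Y\to W'$, and the result on triples excludes $W'\leftrightarrow Y$. So $W'\to Y$, and eventually $X\to Y$, in $\mathcal G_1$. By symmetry, all edges inside districts agree.

*Arcs between districts.* Let $\mathbf C$ be a district with at least two members. Suppose that $X\in\mathbf C$ and $Y\notin\mathbf C$, with $X\to Y$ in $\mathcal G_1$ and $Y\to X$ in $\mathcal G_2$. The opposite case is symmetric.

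A firm neighbor $X'$ of $X$ is adjacent to $Y$, since unshielded colliders agree. Firmness then forces $X'\to Y$ in $\mathcal G_1$ and $Y\to X'$ in $\mathcal G_2$. By Lemma 3.3, this holds for every member of $\mathbf C$.

Next, we show that in $\mathcal G_1$ every parent $Z\notin\mathbf C$ of a member $W$ is a parent of all members. Let $W'$ be a firm neighbor of $W$, and suppose it is nonadjacent to $Z$. The collider at $W$ gives $Z\to W\leftarrow Y$ in $\mathcal G_2$. Since $W\to Y$ in $\mathcal G_1$, the variables $Z$ and $Y$ must be adjacent.

By acyclicity, their edge has an arrowhead at $Y$ in $\mathcal G_1$. Then $Y$ is an unshielded collider between $Z$ and $W'$ in $\mathcal G_1$ but not in $\mathcal G_2$, a contradiction. So $Z$ and $W'$ are adjacent, and firmness gives $Z\to W'$.

It follows that restricting $\mathcal G_1$ to $\mathbf C$ leaves $\sqsubseteq$ unchanged on $\mathbf C$. The restriction is therefore normal and has a firm edge.

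However, the restriction generates every distribution on $\mathbf C$. To see this, let $Y$ draw a sample from the desired distribution in $\mathcal G_2$, let each member of $\mathbf C$ copy its coordinate, and keep all other variables constant. The resulting distribution can also be generated in $\mathcal G_1$, where all parents of $\mathbf C$ outside $\mathbf C$ are constant.

The restriction is thus equivalent to a complete DAG on $\mathbf C$. That DAG joins the ends of the firm edge by an arc, which contradicts Lemma 4.3. ∎
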